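# A Large-Update Primal-Dual Algorithm for Second-Order Conic Optimization with Logarithmically Many Factorizations and $\tilde{\mathcal O}(\sqrt m)$ Back-Solves per Update

Claude

*Autonomous unpublished manuscript*

**Abstract**

The large-update interior-point method of Peng, Roos and Terlaky solves a second-order conic optimization (SOCO) problem with $N$ cones in $\mathcal O(\sqrt N\log N\log\frac N\varepsilon)$ iterations, each of which factorizes a new Newton matrix. We present a large-update method that, started on the central path, needs only $\mathcal O(L\log\frac N\varepsilon)$ factorizations, each followed by $\mathcal O(\sqrt m\,L^{3/2}\log 2n)$ back-solves. Here $m$ is the number of equality constraints, $n$ is the number of variables, and $L\le\log_2(2\min\{N,n/m\})$. The cones may have any dimensions. Thus the square-root-of-rank bound known from Lee–Sidford barriers is attained, up to logarithms, with logarithmically many Newton matrices per barrier update.

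The line search is replaced by searches in subspaces of dimension $\tilde{\mathcal O}(\sqrt m)$, which cost $\tilde{\mathcal O}(m^{3/2}n)$ real arithmetic operations per factorization. The method also uses weights. They can be computed deterministically at the cost of a dense factorization, or estimated with high probability from logarithmically many extra back-solves.

**Keywords:** Second-order Conic Optimization, Interior Point Method, Large-Update Method, Lewis Weights, Subspace Search, Polynomial Complexity.

**AMS Subject Classification:** 90C51, 90C25

## 1 Introduction

A second-order cone consists of the vectors whose first coordinate is at least the Euclidean norm of the others:

$$K^j=\{x\in\Re^{n_j}:\ x_1\ge\|x_{2:n_j}\|\}.$$

Second-order conic optimization (SOCO) deals with linear objectives and linear equations over a product $K=K^1\times\cdots\times K^N$ of such cones. Linear optimization (LO) is the case in which every $n_j$ equals one. For applications see [2]. We study the pair

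$$\begin{array}{lll}\text{(SOCO)}&\min\ c^Tx,& Ax=b,\quad x\succeq_K0,\\ \text{(SOCD)}&\max\ b^Ty,& A^Ty+s=c,\quad s\succeq_K0,\end{array}$$

where $A=(A_1,\dots,A_N)\in\Re^{m\times n}$ has rank $m$ and $n=\sum_jn_j$. We assume that a strictly feasible primal-dual pair is given.

Interior-point methods (IPMs) follow a central path while a barrier parameter $\mu$ decreases to zero. A *large-update* method divides $\mu$ by a constant and then recenters by inner iterations. An inner iteration forms and factorizes a *Newton matrix* $AGA^T$, with $G$ block diagonal and positive definite. Solving a system with a matrix that has already been factorized is usually much cheaper. We call this a *back-solve*.

Peng, Roos and Terlaky [23, Theorem 4.7] used self-regular proximities to bound the number of iterations of a large-update method for SOCO. With the best choice of their parameters the bound is

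$$\mathcal O\Big(\sqrt N\log N\log\frac N\varepsilon\Big).\tag{1}$$

Other kernel functions give the same bound [5]. Wide-neighborhood methods remove the factor $\log N$ [1, 24], and so match the small-update bound [22]. For LO, Lee and Sidford [19] replaced $\sqrt N$ by $\sqrt m$, up to logarithms. Song and Zhang [25] recently extended their barrier to semidefinite optimization, which contains SOCO. In all these methods the Newton matrix changes at every iteration.

A second line of research reuses the linear algebra. For LO, partial updating [16, 3] needs $\mathcal O(n)$ rank-one modifications per halving of the duality gap, each as expensive as a back-solve. Sampling reduces this to $\tilde{\mathcal O}(m)$ [18]. The modifications can be batched by fast matrix multiplication, for LO [6] and for SOCO [29]. Jiang, Kyng and Zöcklein [14] gave a large-update method for LO with one matrix inversion per update. It forms the entire projection matrix, which amounts to $m$ back-solves. The method of [21] uses a single factorization, but its bound grows like $1/\varepsilon$. In practice one spends a few additional back-solves on correctors and subspace searches [11, 13].

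The present paper combines the advantages of the two lines. Put

$$m_j=\min\{m,n_j\},\qquad \rho=\frac1m\sum_{j=1}^Nm_j,\qquad L=\log_2(2\rho).\tag{2}$$

Then $1\le\rho\le\min\{N,n/m\}$. Started at the central point with $\mu=1$, our algorithm reaches a duality gap $\varepsilon\le\frac12$ with

$$\mathcal O\Big(L\log\frac N\varepsilon\Big)\ \text{factorizations}\quad\text{and}\quad\mathcal O\Big(\sqrt m\,L^{5/2}\log(2n)\log\frac N\varepsilon\Big)\ \text{back-solves}.\tag{3}$$

In addition it performs the subspace searches and weight computations described in the abstract. The precise statement, for any strictly feasible start, is Theorem 4.5.

The first bound in (3) removes the factor $\sqrt N$ from (1), for every SOCO problem. The second matches the iteration bounds of [19, 25] up to logarithms, although it counts back-solves rather than new matrices. We know of no earlier method, even for LO, that attains both bounds for all $m$ and $n$.

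The analysis has two parts. First, we take $G$ to be a moving average of scaling matrices. The weight of a cone can then grow only slightly faster than its primal scaling, and no stability theorem for Lewis weights is needed. Second, we generate $T$ primal vectors whose residuals are essentially orthogonal and have total length $\tilde{\mathcal O}(m)$. We arrange that the corresponding corrections cancel in every cone. A suitable average then needs a correction of relative size $\tilde{\mathcal O}(m/T^2)$.

Several tools are borrowed. The weights are overestimates of block Lewis weights, updated by a variant of the fixed-point iteration of Cohen and Peng [7]; see also [12]. Their use in IPMs is due to Lee and Sidford [19]. Exponential penalties appear in multiplier methods [27] and in finite kernel functions [4]. Minimization over the span of past gradients is classical [9]. Charging the curvature along discovered directions to a Frobenius norm is an idea from work on matrix games [15]. Moving orthogonally to the gradient of an exponential potential comes from discrepancy minimization [20].

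Section 2 collects preliminary results. Section 3 introduces the scaling, the proximity and the search direction. Section 4 states the algorithm, proves its complexity, and ends with some remarks.

We write $\|\cdot\|$ for the Euclidean norm, $K_+$ for the interior of $K$, and $x^j$ for the $j$th block of $x$. Between matrices, $\preceq$ is the semidefinite order. The symbol $\tilde{\mathcal O}$ hides powers of $\log 2n$. Arithmetic is exact, and elementary functions have unit cost.

## 2 Preliminary Results on Second-Order Cones

### 2.1 Eigenvalues and Functions

In this subsection and the next, $N=1$. The facts stated without proof are standard [2, 10]. Write $x=(x_1,\bar x)$ and $\tilde e=(1,0)$. The eigenvalues of $x$ are $\lambda_\pm=x_1\pm\|\bar x\|$. For a real function $f$ one defines

$$f(x)=\Big(\frac{f(\lambda_+)+f(\lambda_-)}2,\ \frac{f(\lambda_+)-f(\lambda_-)}2\,\frac{\bar x}{\|\bar x\|}\Big),$$

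where the second part is zero if $\bar x=0$. Then $f(x)^Tg(x)=\tilde e^T(fg)(x)$. If $f\le g$ at both eigenvalues, then $f(x)\preceq_Kg(x)$.

The cone $K$ is self-dual, and $\|x\|\le\sqrt2\,\tilde e^Tx$ for $x\in K$. The largest modulus of an eigenvalue is the norm

$$|x|_\infty=|x_1|+\|\bar x\|\le\sqrt2\,\|x\|.$$

For $w\in K_+$ let

$$P(w)=2ww^T-(w_1^2-\|\bar w\|^2)\,\mathrm{diag}(1,-1,\dots,-1).$$

The eigenvalues of this matrix lie between $\lambda_-(w)^2$ and $\lambda_+(w)^2$. Its square root $W=P(w^{1/2})$ maps $K$ onto itself, and for $r\in K_+$,

$$W\tilde e=w,\qquad (Wr)^{-1}=W^{-1}r^{-1},\qquad P(Wr)=WP(r)W.\tag{4}$$

For $N>1$, all these notions are applied block by block, and $|x|_\infty=\max_j|x^j|_\infty$.

### 2.2 The Exponential Function

The function $\tilde e^T\exp(z)=\exp(z_1)\cosh\|\bar z\|$ is smooth and convex, with gradient $\exp(z)$.

**Lemma 2.1** *If $\|a\|\le\frac13$, then for every $z$,*

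$$\tilde e^T\exp(z+a)\le(1+2\|a\|^2)\,\tilde e^T\exp(z)+\exp(z)^Ta,\tag{5}$$

$$\exp(-2\|a\|^2)\,\tilde e^T\exp(z+a)\le\tilde e^T\exp(z)+\exp(z)^Ta.\tag{6}$$

**Proof:** Write $\beta=\|\bar z\|$, $\beta'=\|\bar a\|$ and $\bar z^T\bar a=t\beta\beta'$ with $|t|\le1$. We have

$$\cosh\sqrt{\beta^2+\beta'^2+2t\beta\beta'}\le\cosh\beta\cosh\beta'+t\sinh\beta\sinh\beta'.$$

Indeed, the left side is convex in $t$ by its power series, and equality holds at $t=\pm1$. Multiplication by $\exp(z_1+a_1)$ gives the Golden–Thompson inequality

$$\tilde e^T\exp(z+a)\le\exp(z)^T\exp(a).$$

Each eigenvalue $\lambda$ of $a$ satisfies $\lambda^2\le2\|a\|^2<\frac14$. In this range $\exp(\lambda)\le1+\lambda+\lambda^2$ and $\exp(\lambda-\lambda^2)\le1+\lambda$. Hence

$$\exp(a)\preceq_K(1+2\|a\|^2)\tilde e+a,\qquad\exp(-2\|a\|^2)\exp(a)\preceq_K\tilde e+a.$$

Take inner products with $\exp(z)\in K$. □

### 2.3 A Matrix Norm

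Let $H\in\Re^{m\times m}$ be positive definite and put $\|u\|_H=(u^THu)^{1/2}$. For a matrix $C$ with $m$ columns, let $|C|_H$ be the Frobenius norm of $CH^{-1/2}$.

**Lemma 2.2**

*(i) If $d_1,d_2,\dots$ are $H$-orthonormal, then $\sum_k\|Cd_k\|^2\le|C|_H^2$. In particular, $\|Cu\|\le|C|_H\|u\|_H$.*

*(ii) If $H'\succeq\beta^2H$ and $D'^TD'\preceq\beta'^2D^TD$ with $\beta,\beta'>0$, then $|D'C|_{H'}\le(\beta'/\beta)|DC|_H$.*

*(iii) If $H\succeq\sum_jC_j^TC_j/\omega_j$ with all $\omega_j>0$, then*

$$|C_j|_H^2\le\omega_j\,\mathrm{rank}\,C_j,\qquad\sum_j|C_j|_H\le\Big(m\sum_j\omega_j\Big)^{1/2}.$$

**Proof:** Part (i) is Bessel's inequality. Part (ii) follows from $|DC|_H^2=\mathrm{trace}(D^TD\,CH^{-1}C^T)$.

In (iii), the matrices $H^{-1/2}C_j^TC_jH^{-1/2}/\omega_j$ are positive semidefinite and their sum is at most the identity. So their traces $|C_j|_H^2/\omega_j$ are bounded by their ranks and add up to at most $m$. Now apply the Cauchy–Schwarz inequality. □

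## 3 Weighted Proximities and a New Search Direction for SOCO

The following parameters are fixed throughout:

$$\alpha=\frac1{20L},\quad\kappa=1-2\alpha,\quad\tau=\frac{576\,m}{\alpha^2},\quad q=\log(300n),\quad\zeta=\frac\alpha{112},\quad T=\Big\lceil10q\sqrt{\tau/\alpha}\,\Big\rceil.\tag{7}$$

Thus $\kappa\ge0.9$ and $T=\mathcal O(\sqrt m\,L^{3/2}\log 2n)$.

### 3.1 An Averaged Scaling Scheme

A *scaling* is a triple $(w,\omega,G)$. Here $w\in K_+$, the weights $\omega_1,\dots,\omega_N$ are positive, and $G=\mathrm{diag}(G_1,\dots,G_N)$ is positive definite. We associate with it

$$W_j=P(w^j)^{1/2},\qquad W=\mathrm{diag}(W_1,\dots,W_N),\qquad H=AGA^T,\qquad\ell_j=|W_jA_j^T|_H.$$

**Definition 3.1** *A scaling is admissible if the following conditions hold for all $j$.*

*C.1* $\quad18m_j/\rho\le\omega_j\le36m_j$, *and* $\sum_i\omega_i\le36m$;

*C.2* $\quad\ell_j\le\omega_j$;

*C.3* $\quad|W_j^{-1}G_jA_j^T|_H\le1/(2\alpha)$.

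Condition C.2 will control dual steps, and C.3 will control primal corrections. We also need the modified weights

$$\pi_j=\omega_j^{1-1/L}(36m_j)^{1/L}.$$

Since $(2\rho)^{1/L}=2$, condition C.1 gives

$$\omega_j\le\pi_j\le2\omega_j,\qquad\pi_j\le36m,\qquad\sum_j\pi_j\le72m.\tag{8}$$

For an admissible scaling, the neighborhood $\mathcal N(\mu)$ consists of the feasible triples $(x,y,s)$ that satisfy $x^Ts\le2\tau\mu$ and

$$x\succeq_Kw,\qquad s^j\succeq_{K^j}\mu\pi_j(w^j)^{-1}\quad(j=1,\dots,N).\tag{9}$$

Such triples are strictly feasible.

The numbers $\ell_j$ are needed only approximately. By *estimates* we mean numbers $\hat\ell_j$ with $\ell_j\le\hat\ell_j\le2\ell_j$. The next lemma describes how the scaling is updated.

**Lemma 3.2** *Let $(w,\omega,G)$ be admissible and let $\tilde e\preceq_Kr\preceq_K2\tilde e$. Put*

$$w^+=\kappa Wr,\qquad\omega_j'=\frac{2\omega_j}\kappa,\qquad G_j^+=\kappa^4G_j+\frac{P((w^+)^j)}{\omega_j'},\qquad\omega_j^+=\min\Big\{\omega_j',\ \hat\ell_j^+ +\frac{18m_j}\rho\Big\},\tag{10}$$

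*where the $\hat\ell_j^+$ are estimates for $w^+$ and $G^+$. Then $(w^+,\omega^+,G^+)$ is admissible, and*

$$(1+\alpha)\pi_j^+\le2\kappa^2\pi_j.\tag{11}$$

**Proof:** By (4) we have $\kappa^2W_j^2\preceq(W_j^+)^2\preceq4\kappa^2W_j^2$. Also $H^+\succeq\kappa^4H$. Lemma 2.2(ii) gives

$$\ell_j^+\le\frac{2\kappa}{\kappa^2}\,\ell_j\le\omega_j',$$

and C.2 follows. The same lemma and the triangle inequality give

$$|(W_j^+)^{-1}G_j^+A_j^T|_{H^+}\le\frac{\kappa^4}{\kappa\cdot\kappa^2}\cdot\frac1{2\alpha}+\frac{\ell_j^+}{\omega_j'}\le\frac\kappa{2\alpha}+1=\frac1{2\alpha},$$

which is C.3.

We have $H^+\succeq\sum_jA_j(W_j^+)^2A_j^T/\omega_j'$, where $\omega_j'\le80m_j$ and $\sum_j\omega_j'\le80m$. Lemma 2.2(iii) yields $\ell_j^+\le9m_j$ and $\sum_j\ell_j^+\le9m$. As $\sum_j18m_j/\rho=18m$, the upper bounds in C.1 follow. The lower bound holds because $\omega_j'\ge\omega_j$.

Finally, $2^{-1/L}\le1-\frac1{2L}=1-10\alpha$, so

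$$\pi_j^+\le(2/\kappa)^{1-1/L}\pi_j\le\frac2\kappa(1-10\alpha)\pi_j.$$

Since $(1+\alpha)(1-10\alpha)\le1-6\alpha\le\kappa^3$, we obtain (11). □

### 3.2 The Proximity

For the rest of Section 3, fix an admissible scaling and $(x,y,s)\in\mathcal N(\mu)$. Define

$$B_j=\pi_j^{-1}W_jA_j^T,\qquad C_j=2\alpha\,W_j^{-1}G_jA_j^T.$$

By C.2, C.3 and (8),

$$|B_j|_H\le1,\qquad|C_j|_H\le1.\tag{12}$$

The dual point $y+\mu u$ has slack $s(u)=s-\mu A^Tu$. Its scaled slack $v(u)$ has the blocks

$$v^j(u)=\frac{W_js^j(u)}{\mu\pi_j}=v^j(0)-B_ju.$$

By (9) and (4), $v(0)\succeq_K\tilde e$. We use the kernel function

$$\psi(t)=\alpha^{-2}\big(\exp(-\alpha t)+\exp(-qt)\big).$$

For a vector $\gamma\in[1,2]^N$, the proximity is the convex function

$$\Psi_\gamma(u)=\frac{x^Ts(u)}\mu+\Phi_\gamma(u),\qquad\Phi_\gamma(u)=\sum_j\gamma_j\pi_j\,\tilde e^T\psi(v^j(u)).$$

Its gradient is a primal residual:

$$\nabla\Psi_\gamma(u)=AW\xi_\gamma(u)-b,\qquad\text{where}\quad\xi_\gamma^j(u)=-\gamma_j\psi'(v^j(u)).\tag{13}$$

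**Lemma 3.3** *One has $\Psi_\gamma(0)\le\frac52\tau$. Every $u$ with $\Psi_\gamma(u)\le\frac52\tau$ satisfies*

*(i) $v(u)\succeq_K-\tilde e$;*

*(ii) $\Psi_\gamma(u)\ge-2\tau$ and $\Phi_\gamma(u)\le\frac92\tau$;*

*(iii) $\|u\|_H\le7\tau/\alpha$;*

*(iv) $s(u)^TW\xi_\gamma(u)\le\frac3{16}\tau\mu$.*

**Proof:** Since $\psi\le2/\alpha^2$ on the positive axis, (8) gives $\Phi_\gamma(0)\le288m/\alpha^2=\tau/2$. This proves the first claim.

Whenever $v(u)\succeq_K-\tilde e$, we have $v(u)+v(0)\in K$. Then $s(u)+s\in K$, and therefore

$$x^Ts(u)\ge-x^Ts\ge-2\tau\mu.\tag{14}$$

Suppose that (i) fails. At some point $u'$ between $0$ and $u$, the smallest eigenvalue over all blocks of $v(u')$ equals $-1$. We have $\pi_j\ge18/\rho\ge18m/n$ for all $j$. So (14) gives

$$\Psi_\gamma(u')\ge-2\tau+\frac{9m\exp(q)}{n\alpha^2}=-2\tau+\frac{300}{64}\tau>\frac52\tau.$$

This contradicts convexity. Thus (i) holds, and (ii) follows from (14).

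By C.3 and Lemma 2.2(i),

$$\|u\|_H^2=\sum_j(W_jA_j^Tu)^T(W_j^{-1}G_jA_j^Tu)\le\frac{\|u\|_H}{2\alpha}\sum_j\pi_j\|v^j(0)-v^j(u)\|.$$

Both $v(0)$ and $v(u)+v(0)$ lie in $K$. Hence the last sum is at most

$$\sqrt2\sum_j\pi_j\tilde e^T\big(v^j(u)+3v^j(0)\big)=\frac{\sqrt2}\mu w^T(s(u)+3s)\le\frac{\sqrt2}\mu x^T(s(u)+3s)\le\sqrt2\Big(\frac52+6\Big)\tau.$$

This is less than $14\tau$, which proves (iii).

Finally, $t\exp(-t)\le\frac38$ for all real $t$, so $-t\psi'(t)\le3/(4\alpha^2)$. Consequently

$$s(u)^TW\xi_\gamma(u)=\mu\sum_j\pi_jv^j(u)^T\xi_\gamma^j(u)\le144m\mu\cdot\frac3{4\alpha^2}=\frac3{16}\tau\mu.\qquad\square$$

### 3.3 The Search Direction

The vector $W\xi_\gamma(u)$ lies in $K$ but need not satisfy the primal equations. The correction $-GA^TH^{-1}\nabla\Psi_\gamma(u)$ restores them, but it may be much larger than $w$. The following procedure produces up to $T$ such vectors whose corrections nearly cancel.

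> **Direction Procedure**
>
> Put $\hat u_1=0$. For $k=1,\dots,T$ do the following.
>
> 1. For each $j$ put
> $$\gamma_{kj}=2\exp\Big(-\tfrac14\sum_{i<k}\|B_jd_i\|^2\Big),\quad\gamma'_{kj}=\exp\Big(-\tfrac14\sum_{i<k}\|C_jd_i\|^2\Big),\quad z_k^j=\tfrac13\sum_{i<k}C_jd_i.$$
> Write $\Psi_k$ for $\Psi_{\gamma_k}$.
>
> 2. Compute $p_k=H^{-1}\sum_j\gamma'_{kj}C_j^T\sinh(z_k^j)$. Let $U_k=\mathrm{span}\{p_1,\dots,p_k,d_1,\dots,d_{k-1}\}$.
>
> 3. *Subspace search.* Find $u_k\in U_k$ such that
> $$\Psi_k(u_k)\le\Psi_k(\hat u_k),\qquad|\nabla\Psi_k(u_k)^Th|\le\zeta\|h\|_H\quad\text{for all }h\in U_k.\tag{15}$$
>
> 4. Compute $g_k=-H^{-1}\nabla\Psi_k(u_k)$. Let $h_k$ be its $H$-orthogonal projection onto $U_k$, and put $\sigma_k=\|g_k-h_k\|_H$.
>
> 5. If $\sigma_k=0$, stop. Otherwise put $d_k=(g_k-h_k)/\sigma_k$ and $\hat u_{k+1}=u_k+d_k/(3q)$.

Each pass uses two back-solves with $H$. The vectors $d_k$ are $H$-orthonormal. By (12) and Lemma 2.2(i),

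$$\sum_k\|B_jd_k\|^2\le1,\qquad\sum_k\|C_jd_k\|^2\le1.\tag{16}$$

So $1\le\gamma_{kj}\le2$ and $\gamma'_{kj}\ge\exp(-\frac14)$. After $T$ complete passes we use the formulas of Step 1 also for $k=T+1$. Taking $h=h_k$ in (15) shows that $\|h_k\|_H\le\zeta$.

The discounting of $\gamma$ pays for the second-order terms of the proximity, as the next lemma shows.

**Lemma 3.4** *The procedure is well defined, and $\Psi_k(u_k)\le\Psi_k(\hat u_k)\le\frac52\tau$ in every pass. Moreover,*

$$\sum_k\sigma_k\le\frac{27}2\,q\tau.$$

**Proof:** Suppose that $\Psi_k(\hat u_k)\le\frac52\tau$, as is true for $k=1$. We have $\hat u_k\in U_k$. By Lemma 3.3(iii), $\Psi_k$ has a minimizer on $U_k$, and this minimizer satisfies (15).

Assume $\sigma_k>0$. For $\beta\in\{\alpha,q\}$, apply (6) with $z=-\beta v^j(u_k)$ and $a=\beta B_jd_k/(3q)$. Here $\|a\|\le\frac13\|B_jd_k\|\le\frac13$, and so $\gamma_{k+1,j}\le\gamma_{kj}\exp(-2\|a\|^2)$. Multiply the resulting inequalities by $\gamma_{kj}\pi_j/\alpha^2$, sum them, and add the linear part of $\Psi_k$. This gives

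$$\Psi_{k+1}(\hat u_{k+1})\le\Psi_k(u_k)+\frac{\nabla\Psi_k(u_k)^Td_k}{3q}=\Psi_k(u_k)-\frac{\sigma_k}{3q}.$$

The first claim follows by induction. By Lemma 3.3(ii), the total decrease is at most $\frac92\tau$. □

The vectors $p_k$ are included in the subspaces to obtain the following cancellation.

**Lemma 3.5** *After $T$ complete passes, $|z_{T+1}|_\infty\le q$.*

**Proof:** Put $E_k=\sum_j\gamma'_{kj}\,\tilde e^T\cosh(z_k^j)$, so that $E_1=N$. Apply (6) to $(z_k^j,\frac13C_jd_k)$ and to the negative of this pair. Averaging and summing, we get

$$E_{k+1}\le E_k+\frac13\sum_j\gamma'_{kj}\sinh(z_k^j)^TC_jd_k=E_k+\frac13p_k^THd_k=E_k,$$

because $p_k\in U_k$. Hence every eigenvalue $\lambda$ of a block of $z_{T+1}$ satisfies $\frac14\exp(|\lambda|-\frac14)\le N$. So $|\lambda|\le\log(6N)\le q$. □

We now form an average. If the procedure stopped with $\sigma_k=0$, let $\nu_k=1$ and let the other $\nu_i$ be zero. Otherwise let

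$$S=\sum_{k=1}^T\frac1{\sigma_k},\qquad\nu_k=\frac1{S\sigma_k}.$$

In both cases write $\xi_k=\xi_{\gamma_k}(u_k)$ and $\chi(t)=\max\{1,\,2-\alpha(t+1)\}$, and put

$$u=\sum_k\nu_ku_k,\qquad\xi=\sum_k\nu_k\xi_k,\qquad\delta=W^{-1}GA^T\sum_k\nu_kg_k,\qquad r=\sum_k\nu_k\chi(v(u_k)).\tag{17}$$

The search direction is

$$\Delta x=W(\xi+\delta)-x,\qquad\Delta y=\mu u,\qquad\Delta s=-\mu A^Tu.\tag{18}$$

The vector $r$ will be used in (10).

**Proposition 3.6** *One has $A\Delta x=0$ and $|\delta|_\infty\le\frac14$. Furthermore,*

$$\tilde e\preceq_Kr\preceq_K2\tilde e,\qquad\alpha\xi\succeq_Kr-\tilde e,\qquad\alpha v(u)\succeq_K(2-\alpha)\tilde e-r.\tag{19}$$

**Proof:** By (13), $AW\xi_k+Hg_k=b$ for each $k$. Averaging gives $A\Delta x=0$.

If the procedure stopped with $\sigma_k=0$, then $\delta^j=C_jh_k/(2\alpha)$. Hence $|\delta|_\infty\le\sqrt2\,\zeta/(2\alpha)<\frac14$. Otherwise

$$\delta^j=\frac1{2\alpha}\Big(C_j\sum_k\nu_kh_k+\frac{3z_{T+1}^j}S\Big).$$

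The Cauchy–Schwarz inequality and Lemma 3.4 give $1/S\le T^{-2}\sum_k\sigma_k\le27q\tau/(2T^2)$. By Lemma 3.5 and (7),

$$|\delta|_\infty\le\frac{\sqrt2\,\zeta}{2\alpha}+\frac{81q^2\tau}{4\alpha T^2}\le\frac{\sqrt2}{224}+\frac{81}{400}<\frac14.$$

For $t\ge-1$ we have

$$1\le\chi(t)\le2,\qquad-\alpha\psi'(t)\ge\exp(-\alpha t)\ge\chi(t)-1,\qquad\alpha t\ge2-\alpha-\chi(t).$$

By Lemma 3.3(i), these inequalities apply to all eigenvalues of $v(u_k)$. Since $\gamma_{kj}\ge1$ and $v$ is affine, averaging gives (19). □

## 4 A Polynomial Large-Update Algorithm for SOCO

### 4.1 The Algorithm

An *inner iteration* computes the direction (18), takes the step of size $\alpha$, and updates the scaling. It factorizes exactly one matrix, namely $H^+$. A suitable input is constructed in Lemma 4.2.

> **Large-Update Algorithm for SOCO**
>
> **Input:** an accuracy $\varepsilon>0$; a fixed $\theta\in(0,\frac12]$; an admissible scaling with $H$ factorized; $\mu>0$ and $(x,y,s)\in\mathcal N(\mu)$.
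>
> **while** $x^Ts>\varepsilon$ **do**
>
> &emsp;**while** $x^Ts>\max\{\tau\mu,\varepsilon\}$ **do**
>
> &emsp;&emsp;run the Direction Procedure and form (17) and (18);
>
> &emsp;&emsp;$(x,y,s):=(x,y,s)+\alpha(\Delta x,\Delta y,\Delta s)$;
>
> &emsp;&emsp;update the scaling by (10);
>
> &emsp;**end**
>
> &emsp;$\mu:=(1-\theta)\mu$;
>
> **end**

### 4.2 Complexity Analysis

We first analyze one inner iteration.

**Theorem 4.1** *Let an inner iteration start from an admissible scaling and a triple in $\mathcal N(\mu)$. Then the new scaling is admissible and the new triple is feasible. Together they satisfy (9) with $(1+\alpha)\mu$ in place of $\mu$, and*

$$(x^+)^Ts^+\le\Big(1-\frac{3\alpha}4\Big)x^Ts+\frac\alpha4\tau\mu.\tag{20}$$

**Proof:** Admissibility follows from (19) and Lemma 3.2. The linear equations are preserved by (18) and Proposition 3.6. The same proposition and $W^{-1}x\succeq_K\tilde e$ give

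$$W^{-1}x^+=(1-\alpha)W^{-1}x+\alpha\xi+\alpha\delta\succeq_Kr-\tfrac54\alpha\tilde e\succeq_K\kappa r.$$

Thus $x^+\succeq_Kw^+$.

The new slack is $s(\alpha u)$. Using (19), and $3-t\ge2/t\ge1$ on $[1,2]$, we find

$$v(\alpha u)=(1-\alpha)v(0)+\alpha v(u)\succeq_K(3-2\alpha)\tilde e-r\succeq_K\kappa(3\tilde e-r)\succeq_K2\kappa r^{-1}.$$

By (4) and (11),

$$(s^+)^j\succeq_{K^j}2\kappa\mu\pi_jW_j^{-1}(r^j)^{-1}=2\kappa^2\mu\pi_j\big((w^+)^j\big)^{-1}\succeq_{K^j}(1+\alpha)\mu\pi_j^+\big((w^+)^j\big)^{-1}.$$

It remains to prove (20). Since $\Delta x^T\Delta s=0$,

$$(x^+)^Ts^+=(1-\alpha)x^Ts+\alpha s^TW\delta+\alpha\sum_k\nu_k\big(s^TW\xi_k-\mu b^Tu_k\big).$$

Here $s^TW\delta\le\frac14s^Tw\le\frac14x^Ts$. By (13), (15) and Lemma 3.3(iii) and (iv),

$$s^TW\xi_k-\mu b^Tu_k=s(u_k)^TW\xi_k+\mu\nabla\Psi_k(u_k)^Tu_k\le\frac3{16}\tau\mu+\frac{7\zeta}\alpha\tau\mu=\frac14\tau\mu.$$

This proves (20). □

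Theorem 4.1 leaves room for a small increase of $\mu$. We use it to reach the neighborhood from any strictly feasible triple $(x^0,y^0,s^0)$. Put $\Delta_0=(x^0)^Ts^0$, and let $\lambda_0>0$ be the largest number with $s^0\succeq_K\lambda_0(x^0)^{-1}$. Then $\Delta_0\ge N\lambda_0$. At the central point with parameter one we have $s^0=(x^0)^{-1}$, so $\Delta_0=N$ and $\lambda_0=1$.

**Lemma 4.2** *An input for the algorithm with $x^Ts\le3\Delta_0$ can be obtained with $\lceil\log_2L\rceil+2$ preliminary factorizations and at most $\lceil40L\log(\Delta_0/\lambda_0)\rceil$ inner iterations.*

**Proof:** We first construct a scaling. Take $w=x^0$ and $\omega_j=36m_j$, and keep $G_j=P(w^j)/\omega_j$. Condition C.2 holds by Lemma 2.2(iii). Now repeat the update

$$\omega_j:=\min\{\omega_j,\ \hat\ell_j+18m_j/\rho\}\qquad(j=1,\dots,N).$$

The matrix $H$ can only increase, so C.2 persists. For this choice of $G$, C.2 implies C.3. The bounds on the individual weights persist as well.

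The ratio $\beta=\sum_j\omega_j/(36m)$ never increases. By Lemma 2.2(iii), its next value is at most $\frac13\sqrt\beta+\frac12$, which is at most $\sqrt\beta$ when $\beta\ge1$. Initially $\beta=\rho<2^L$. After $\lceil\log_2L\rceil$ updates we have $\beta\le2$, and after one more $\beta<1$. The scaling is then admissible.

Next put

$$\mu_0=\frac{\lambda_0}{36m},\qquad\check s^j=\mu_0\pi_j(w^j)^{-1},\qquad f=s^0-\check s.$$

By (8), $f\in K$ and $(x^0)^T\check s\le72m\mu_0\le\frac14\tau\mu_0$. The vectors $\check s$ and $f$ stay fixed from now on. Let problem $t$, for $0<t\le1$, have the objective vector $c-(1-t)f$. Then $(x^0,y^0,\check s+tf)$ is feasible for problem $t$.

We keep $t=\min\{1,\tau\mu/\Delta_0\}$ and $\mu\ge\mu_0$. Then

$$(x^0)^T(\check s+tf)\le\tfrac54\tau\mu.\tag{21}$$

In particular, for $\mu=\mu_0$ this triple lies in $\mathcal N(\mu)$ for problem $t$.

While $t<1$, perform one inner iteration for problem $t$. By (20), its output satisfies $x^Ts\le(2-\frac54\alpha)\tau\mu$. The vectors $x-x^0$ and $s-\check s-tf$ are orthogonal, and $(x^0)^Ts\ge0$. So (21) gives

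$$t\,x^Tf\le x^T(\check s+tf)\le x^Ts+(x^0)^T(\check s+tf)\le\tfrac{13}4\tau\mu.$$

Replace $\mu$ by $\mu^+=(1+\alpha)\mu$. The new value $t^+$ lies in $[t,(1+\alpha)t]$. Add $(t^+-t)f$ to $s$. The resulting triple is feasible for problem $t^+$, and it satisfies (9) for $\mu^+$ by Theorem 4.1. Its gap is at most

$$\big(2-\tfrac54\alpha+\tfrac{13}4\alpha\big)\tau\mu=2\tau\mu^+.$$

So it lies in $\mathcal N(\mu^+)$.

Since $\tau\mu_0\ge\lambda_0$ and $\log(1+\alpha)\ge\alpha/2$, we reach $t=1$ within the stated number of iterations. If none was needed, the gap is $\Delta_0$. Otherwise it is at most $2(1+\alpha)\Delta_0\le3\Delta_0$. □

The next two lemmas account for the work other than factorizations and the back-solves of the Direction Procedure.

**Lemma 4.3** *Suppose that an $H$-orthonormal basis of $U_k$ is stored, together with its images under $b^T$ and the matrices $B_j$. Then a point satisfying (15) can be found in $\mathcal O((nT^2+T^4)\log2n)$ operations, without further access to $A$ or $H$.*

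**Proof:** Let $\Psi^*$ be the minimum of $\Psi_k$ on $U_k$. Put $\eta_0=\zeta/(18q^2\tau)$ and $\varepsilon_0=\zeta\eta_0/2$. Suppose that $\Psi_k(u)\le\frac52\tau$, $\|d\|_H=1$ and $0\le\eta\le\eta_0$. By (5), (12) and Lemma 3.3(ii),

$$\Psi_k(u+\eta d)\le\Psi_k(u)+\eta\nabla\Psi_k(u)^Td+9q^2\tau\eta^2.\tag{22}$$

If such a point $u\in U_k$ violates the second condition in (15), then a step of length $\eta_0$ in $U_k$ lowers $\Psi_k$ by more than $\varepsilon_0$. Hence $\hat u_k$ satisfies (15) if $\Psi_k(\hat u_k)\le\Psi^*+\varepsilon_0$. Otherwise every point of

$$Z=\{u\in U_k:\ \Psi_k(u)\le\Psi^*+\varepsilon_0\}$$

satisfies (15). In that case $Z$ lies in the $H$-ball of radius $7\tau/\alpha$ about the origin. By (22), it contains the $H$-ball in $U_k$ of radius $\eta_0$ about the minimizer. At any point that fails (15), the gradient defines a cut that is valid for $Z$.

Vaidya's method [28] applies to a convex set in dimension $D$ that lies in a given ball of radius $R$ and contains a ball of radius $R'$. It finds a point of the set with $\mathcal O(D\log(DR/R'))$ cuts and $\mathcal O(D^3)$ further operations per cut. We first test $\hat u_k$, and then run this method until a trial point satisfies (15). Here $D\le\min\{2T,m\}$, and $R/R'$ is polynomial in $n$. The function and its gradient on $U_k$ cost $\mathcal O(nD)$ operations. □

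The weights can be estimated by random projection, as in [26].

**Lemma 4.4** *Given a Cholesky factorization $H=R^TR$, the numbers $\ell_j$ can be computed exactly in $\mathcal O(m^2n)$ operations. Alternatively, $J$ random back-solves yield estimates for all $j$ with probability at least $1-2N\exp(-J/16)$.*

**Proof:** The number $\ell_j$ is the Frobenius norm of $W_jA_j^TR^{-1}$, and $W_j$ is diagonal plus rank one. This gives the first claim.

For independent standard Gaussian vectors $a_1,\dots,a_J$, put

$$Y_j=\frac1J\sum_i\|W_jA_j^TR^{-1}a_i\|^2.$$

If $\ell_j=0$, then $Y_j=0$. Otherwise $Y_j/\ell_j^2$ is a convex combination of independent $\chi_1^2$ variables with coefficients at most $1/J$. By [17, Lemma 1], such a combination exceeds $1+2\sqrt{t/J}+2t/J$ with probability at most $\exp(-t)$. The same bound holds for falling below $1-2\sqrt{t/J}$. Take $t=J/16$ and $\hat\ell_j=\sqrt{2Y_j}$. □

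We can now state the main result.

**Theorem 4.5** *Let $A$ have rank $m$, let $(x^0,y^0,s^0)$ be strictly feasible, and let $0<\varepsilon\le\Delta_0$ and $\theta\in(0,\frac12]$. The algorithm, initialized by Lemma 4.2, returns a strictly feasible triple with $x^Ts\le\varepsilon$. Including the initialization, it uses at most*

$$I=40L\log\frac{3\Delta_0^2}{\lambda_0\varepsilon}+\log_2L+5$$

*factorizations. Each is followed by at most one computation of estimates, by at most*

$$2T=\mathcal O\big(\sqrt m\,L^{3/2}\log2n\big)$$

*back-solves, and by $\tilde{\mathcal O}(m^{3/2}n)$ further operations. The estimates may be obtained in either of two ways.*

*(i) They may be computed exactly, in $\mathcal O(m^2n)$ operations per factorization. The algorithm is then deterministic.*

*(ii) They may be obtained from $\lceil16\log(2NI/\varepsilon')\rceil$ random back-solves per factorization, where $0<\varepsilon'<1$. The conclusions then hold with probability at least $1-\varepsilon'$.*

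*In particular, if $\Delta_0$ and $1/\lambda_0$ are bounded by a fixed power of $N$ and $\varepsilon\le\frac12$, then $I=\mathcal O(L\log\frac N\varepsilon)$, which gives (3).*

**Proof:** By Theorem 4.1, inner iterations stay in $\mathcal N(\mu)$. Consider an update of $\mu$ that is not the last one. It occurs when $x^Ts\le\tau\mu\le2\tau(1-\theta)\mu$, and decreasing $\mu$ preserves (9). So the iterate remains in the neighborhood.

An inner iteration of the main loop starts with $x^Ts>\tau\mu$. By (20), it multiplies the gap by at most $1-\alpha/2$. There are therefore at most $\lceil40L\log(3\Delta_0/\varepsilon)\rceil$ of them. Adding the counts of Lemma 4.2 gives the bound $I$.

An inner iteration makes at most $T$ passes of the Direction Procedure. A pass needs two back-solves, one search, an update of the stored basis, and a bounded number of products with $A$, $GA^T$ and their transposes. By (10), the matrix $GA^T$ can be updated in $\mathcal O(mn)$ operations per iteration. Since $T=\tilde{\mathcal O}(\sqrt m)$ and $m\le n$, Lemma 4.3 bounds all this additional work by $\tilde{\mathcal O}(m^{3/2}n)$.

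Parts (i) and (ii) follow from Lemma 4.4. For (ii), use fresh random vectors at each factorization and take a union bound. □

We close by comparing Theorem 4.5 with Theorem 4.7 of [23]. For dense data and classical arithmetic, an iteration of either method spends $\mathcal O(m^2n)$ operations on the Newton matrix. Our additional work is of lower order once $m$ exceeds a fixed power of $\log n$, while the iteration bound is smaller by a factor of order at least $\sqrt N$. Matrices of order $m$ can be multiplied, and positive definite ones inverted, in $\mathcal O(m^{5/2})$ operations [8]. With such routines the deterministic variant costs $\tilde{\mathcal O}(m^{3/2}n)$ operations per halving of the gap, whatever the dimensions of the cones.

If $n=\mathcal O(N)$, then $\sqrt m\,L^{5/2}=\mathcal O(\sqrt N)$. In that case even the back-solve bound in (3) is at most of the order (1), and it is polynomially smaller when $m\le N^{1-c}$ for a fixed $c>0$. If $n=\mathcal O(m)$, a constant number of factorizations per barrier update suffices.

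The result has limitations. For a few very large cones, with $N\ll m$, we save factorizations but may use more back-solves than [23]. The output lies in the weighted neighborhood $\mathcal N(\mu)$, which differs from the self-regular neighborhoods. The constants in (7) are large, and we make no claim about practical speed. It would be useful to replace the subspace search by a short recurrence, since for very sparse problems the search can cost more than the back-solves.
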